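# Certifying the Confusional Spectral Norm: A Sharp √K Barrier and the Optimal Margin Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-class robust error of neural networks has recently been analysed through a margin bound that compares the spectral norm of the confusion matrix on training and test data (Jin et al., 2025a). We show that this comparison is false for every number of classes $K\ge3$. The smallest leading constant that repairs it is exactly $\sqrt K$. The obstacle is not specific to PAC-Bayes: every bound that is valid for all weights overestimates the norm by a factor arbitrarily close to $\sqrt K$ on some network whose complexity term vanishes. We then identify the best possible leading term. It is the largest spectral norm obtainable by sending each example to a label that an attack can make nearly win. We prove a bound with this term, and a matching lower bound for every configuration of such labels. A concave program approximates the term within $(1+o(1))\sqrt{\ln K/\pi}$, and no efficient algorithm achieves $(\ln K)^{1/2-\eta}$ unless NP has quasi-polynomial algorithms.

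## 1 Introduction

Adversarially trained networks often protect some classes much better than others (Xu et al., 2021). Jin et al. (2025a) address this problem of robust fairness by penalizing the spectral norm of the empirical robust confusion matrix. Their justification has two steps. A margin bound transfers the spectral norm from the training set to the population, and a norm inequality converts it into a bound on the worst-class error.

We ask how good the first step can be. A margin protects the decision between the correct label and the wrong ones, but it does not protect the choice among wrong labels. The spectral norm depends on that choice: it is small when errors are dispersed and large when they fall on one label. We show that a network can control the choice separately at every training point while its complexity term tends to zero. It can also do so without leaving any trace in the joint law of the sample and the weights.

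Our contributions are as follows.

- **A lower bound for all generalization bounds.** No bound computed from the sample and the weights certifies the confusional spectral norm within a factor below $\sqrt K$. The same construction refutes Lemmas 3.3 and 3.4 of Jin et al. (2025a). (Sec. 3)
- **The optimal bound.** We prove a margin bound that holds for all attacks at once. Its leading term matches our lower bound on every pattern of competing labels, and its remainder saves a factor $\sqrt K$ on the weight-norm term. (Sec. 3)
- **Its computational cost.** If at most $\Delta$ labels compete on each example, the best polynomial-time approximation factor for the leading term is $\Theta(\sqrt{\ln\Delta})$, unless P = NP. (Sec. 4)

## 2 Preliminaries

**Basic setting.** Inputs satisfy $\|x\|_2\le B$, labels lie in $[K]$, and every class has positive probability under the distribution $\mathcal D$. The sample $\mathcal S$ consists of $m$ independent draws, of which $m_j$ have class $j$, and $m_{\min}=\min_jm_j$. The network is $f_w(x)=W_n\phi(W_{n-1}\cdots\phi(W_1x))$, where $\phi$ is the ReLU. All dimensions, including the input dimension, are at most $h$.

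**Adversarial setting.** An attack is a measurable rule that maps $(w,x,y)$ to a point $x'$ with $\|x'-x\|_2\le\epsilon$. The clean setting is $\epsilon=0$.

The robust confusion matrix $C^w_{\mathcal D'}$ has zero diagonal. Its entry $(i,j)$ is the probability that an attacked example of class $j$ is predicted as $i$. Ties are broken by a fixed rule; in our lower bound the top logit is never tied. The margin matrix $C^w_{\mathcal S',\gamma}$ receives mass $1/m_j$ at $(i,j)$ from each attacked training example $(x',j)$ whose highest wrong logit is $i$ and which satisfies $f_w(x')[j]\le f_w(x')[i]+\gamma$.

**PAC-Bayes.** Let
$$\Phi'(w)=(B+\epsilon)^2n^2h\ln(nh)\sum_{l=1}^n\|W_l\|_F^2\prod_{k\ne l}\|W_k\|_2^2 .$$
Lemma 3.4 of Jin et al. (2025a), and their Lemma 3.3 for $\epsilon=0$, assert that with probability $1-\delta$,
$$\|C^w_{\mathcal D'}\|_2\le\|C^w_{\mathcal S',\gamma}\|_2+O\left(\sqrt{\frac{K\,[\Phi'(w)+\ln(nm_{\min}/\delta)]}{(m_{\min}-8K)\gamma^2}}\right).\tag{1}$$
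Their proof concludes this for all $w$ simultaneously, as is needed for a trained network. Our remainder will be
$$\mathcal E(\mathcal S,w)=\sqrt{\frac{\Phi'(w)/\gamma^2+K\ln(Km_{\min})+\ln(1/\delta)}{m_{\min}}},$$
and a bound containing it is read as infinite if $m_{\min}=0$.

**Patterns.** A *pattern* $\mathcal P$ is a list of $N$ *types*. Type $t$ has a class $y_t$ and a possibly empty set $T_t\subseteq[K]\setminus\{y_t\}$. Every class has at least one type, and $\mathbb E_j$ denotes the average over the types of class $j$.

A *resolution* of $\mathcal P$ is a matrix $A_{ij}=\mathbb E_j\,\rho_t(i)$, where $\rho_t$ is a probability distribution on $T_t$, or zero if $T_t=\emptyset$. With $\max\emptyset=0$, define
$$\Lambda(\mathcal P):=\max_A\|A\|_2=\max_{u\ge0,\ \|u\|_2=1}\Big(\sum_j\big(\mathbb E_j\max_{i\in T_t}u_i\big)^2\Big)^{1/2}.\tag{2}$$
The equality holds because a nonnegative matrix attains its norm on a nonnegative vector, and $(A^\top u)_j$ is largest when each type picks its label with the largest $u_i$. In particular there is a maximizer $A^\star$ in which each nonempty type picks a single label $i_t^\star$.

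The *candidate labels* of an example are
$$T^w_\gamma(x,y)=\Big\{i\ne y:\ f_w(x')[i]\ge\max_kf_w(x')[k]-\gamma\ \text{ for some }\|x'-x\|_2\le\epsilon\Big\}.$$
They turn $\mathcal S$ into a pattern with one type per example. We denote its value (2) by $\Lambda_\gamma(\mathcal S,w)$.

**Problem definition.** Fix an architecture, an attack, $m$ and $\delta$. A *certificate* is a measurable function $U(\mathcal S,w)$ such that, for every $\mathcal D$,
$$\mathbb P_{\mathcal S}\big(\forall w:\ \|C^w_{\mathcal D'}\|_2\le U(\mathcal S,w)\big)\ge1-\delta .$$
It may inspect every weight and use unlimited computation. We ask how small a certificate can be.

## 3 The optimal confusional spectral bound

Our main result is a lower bound for every pattern. In it, $\approx$ means equality up to $\zeta$ in absolute value or spectral norm.

**Theorem 3.1.** *Let $B=2$, $\epsilon\in[0,\frac14]$, $\gamma\in(0,\frac14]$ and $\delta,\zeta\in(0,1)$. Fix any attack, any pattern $\mathcal P$ and any resolution $A$ of $\mathcal P$. For all sufficiently large $m$ there is a three-layer architecture with the following properties.*

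*(a) For every certificate $U$ there are $\mathcal D$ and $w$, both fixed before sampling, such that $C^w_{\mathcal D'}\approx A$ and, with probability at least $1-\delta-\zeta$,*
$$U(\mathcal S,w)\ge\Lambda(\mathcal P)-\zeta,\qquad\Lambda_\gamma(\mathcal S,w)\approx\Lambda(\mathcal P),\qquad\mathcal E(\mathcal S,w)\le\zeta .$$

*(b) There are $\mathcal D$ and a randomized learning rule whose output $w$ satisfies, with probability at least $1-\zeta$,*
$$C^w_{\mathcal S',\gamma}\approx A,\qquad C^w_{\mathcal D'}\approx A^\star,\qquad\mathcal E(\mathcal S,w)\le\zeta .$$

*Proof.* See Sec. 3.1 and App. B. □

Thus a certificate can be forced to report the worst resolution, whichever resolution the network really has. The next theorem shows that reporting the worst resolution is always enough.

**Theorem 3.2.** *There is an absolute constant $c$ with the following property. Fix an architecture, a distribution $\mathcal D$, $B,\gamma>0$, $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all weights and all attacks,*
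$$\|C^w_{\mathcal D'}\|_2\le\Lambda_\gamma(\mathcal S,w)+c\,\mathcal E(\mathcal S,w).$$

*Proof.* See App. C. □

**Corollary 3.3.** *Let $K\ge3$ and $0<\kappa<\sqrt K$. In (i) and (ii), take the setting of Theorem 3.1 and let $m\to\infty$.*

*(i) Every certificate satisfies $U(\mathcal S,w)\ge\kappa\|C^w_{\mathcal D'}\|_2>0$ with probability at least $1-\delta-o(1)$, for some $\mathcal D$ and $w$ fixed before sampling on which $\mathcal E\to0$.*

*(ii) Let $c'$ be any constant independent of $m$. For suitable $\mathcal D$, with probability $1-o(1)$, some $w$ violates*
$$\|C^w_{\mathcal D'}\|_2\le\kappa\|C^w_{\mathcal S',\gamma}\|_2+c'\,\mathcal E(\mathcal S,w).\tag{3}$$
*In particular, (1) is false.*

*(iii) If $\epsilon=0$, or the attack maximizes $\max_{i\ne y}f_w(x')[i]-f_w(x')[y]$, then the right side of (3) is a certificate once $\kappa$ is replaced by $\sqrt K$ and $c'$ by $c$.*

*Proof.* Take one type per class, with $T_K=\emptyset$ and $T_j=[K]\setminus\{j\}$ for $j<K$. Sending all errors to label $K$ shows that $\Lambda(\mathcal P)\ge\sqrt{K-1}$. Now consider the resolution
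$$A_{Kj}=\frac1K,\qquad A_{ij}=\frac{K-1}{K(K-2)}\qquad(i,j<K,\ i\ne j).$$
Its column sums are at most $1$ and its row sums equal $(K-1)/K$. Hence $\|A\|_2^2\le\|A\|_1\|A\|_\infty\le(K-1)/K$, and $\Lambda(\mathcal P)\ge\sqrt K\|A\|_2$. Theorem 3.1 with small $\zeta$ gives (i) and (ii). For fixed $K,n,\gamma$ and $m_{\min}\ge16K$, the remainder in (1) is $O(\mathcal E)$, so (1) fails too.

Under the assumption of (iii), every example with a nonempty candidate set is counted in $C^w_{\mathcal S',\gamma}$. Since $u_i\le1$ in (2),
$$\Lambda_\gamma(\mathcal S,w)\le\|(C^w_{\mathcal S',\gamma})^\top\mathbf 1\|_2\le\sqrt K\,\|C^w_{\mathcal S',\gamma}\|_2 .$$
Now apply Theorem 3.2. □

**Remark 1 (Difference with previous work).** Appendix B of Jin et al. (2025a) compares the confusion matrices of a network and of its perturbation entry by entry. A margin only justifies comparing column sums, because an arbitrarily small perturbation can move an error to another row. Candidate sets do satisfy the required inclusions, which is why Theorem 3.2 holds.

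**Remark 2 (Worst-class error).** Their Proposition 3.1 bounds the worst-class error $\|C^w_{\mathcal D'}\|_1$ by $\nu\|C^w_{\mathcal S',\gamma}\|_2$ plus a remainder. They argue that $\nu$ can be near $1$ because $\|C^w_{\mathcal D'}\|_1/\|C^w_{\mathcal D'}\|_2$ often is. Apply Theorem 3.1(b) with one class whose set contains all other labels, all other sets empty, and $A$ the uniform resolution. Then $A^\star$ has a single nonzero entry, so that ratio tends to $1$. Nevertheless $\nu\ge\sqrt{K-1}$ is necessary. We do not refute the proposition with $\nu=\sqrt K$.

### 3.1 Sketch of proof

The network ties the logits of all labels in $T_t$ and breaks the tie with a large lookup table of tiny amplitude. The table and the support of the distribution then act as the two halves of a one-time pad.

Let $T_t^+=T_t$ if this set is nonempty. Otherwise let $T_t^+=\{y_t\}$ and $i_t^\star=y_t$. Fix an integer $M$ and surjections $s_t:\mathbb Z_M\to T_t^+$. Put
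$$r=\lceil m^{2/3}\rceil,\qquad h=(K+3)NMr .$$

A *block* is a triple $b=(t,p,q)\in[N]\times[r]^2$. It contains one input $x(b,a)$ for each $a\in\mathbb Z_M$. The input coordinates are indexed by the disjoint union
$$\{0\}\ \sqcup\ [N]\ \sqcup\ ([N]\times[r]\times\mathbb Z_M)\ \sqcup\ [r].$$
The vector $x(b,a)$ has ones at the four coordinates $0$, $t$, $(t,p,a)$, $q$, and zeros elsewhere. It has norm $2$ and label $y_t$.

**Lemma 3.4.** *For every map $\theta$ from blocks to $\mathbb Z_M$ there is an explicit three-layer network $w_\theta$ of width $h$ with $\Phi'(w_\theta)=O((KN)^3h\ln h)$. On the entire $\epsilon$-ball around $x(b,a)$ it predicts $s_t(a+\theta(b))$, and the candidate set of this example is $T_t$. On any sample of such examples, the margin matrix equals the ordinary empirical confusion matrix.*

*Proof.* See App. B. □

For a second map $\xi$ from blocks to $\mathbb Z_M$, define $\mathcal D_\xi$ as follows. Draw a uniform class, a uniform type $t$ of that class and a uniform pair $(p,q)$. Output $(x(b,\xi(b)),y_t)$ with $b=(t,p,q)$.

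**Lemma 3.5.** *Let $\xi$ and $\theta$ be independent and uniform, and let $\mathcal S\sim\mathcal D_\xi^m$. Every certificate satisfies*
$$\mathbb P\big(U(\mathcal S,w_\theta)\ge(1-m^{-1/3})\Lambda(\mathcal P)\big)\ge1-\delta .$$

*Proof.* See App. B. □

In this experiment the predictions on type $t$ follow the law of $s_t$ at a uniform argument. We are free to make that law approximate any resolution, and this yields Theorem 3.1.

## 4 Computing the optimal bound

### 4.1 A concave relaxation

Problem (2) maximizes a convex function. To relax it, write $z(T)=\sum_{i\in T}z_i$ and set
$$\bar\Lambda(\mathcal P)^2=\max_{z\ge0,\ \sum_iz_i=1}\ \sum_j\Big(\mathbb E_j\sqrt{z(T_t)}\Big)^2 .\tag{4}$$
The objective is a nonnegative combination of the concave functions $\sqrt{z(T_t)z(T_{t'})}$. It can therefore be maximized to any fixed relative accuracy in polynomial time.

**Theorem 4.1.** *If $|T_t|\le\Delta$ for all $t$, where $\Delta\ge1$, then*
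$$\Lambda(\mathcal P)\le\bar\Lambda(\mathcal P)\le\min\Big\{\sqrt{1+\tfrac{1+\ln K}{\pi}},\ 1.3\sqrt{1+\ln\Delta}\Big\}\,\Lambda(\mathcal P).$$
*The supremum of $\bar\Lambda/\Lambda$ over patterns with $K$ classes is $(1+o(1))\sqrt{\ln K/\pi}$.*

*Proof.* See App. D. □

For $K\le1000$ the loss is less than $1.9$. When $\epsilon=0$ the candidate sets can be read from the logits. When $\epsilon>0$, supersets supplied by a verifier still give a valid certificate, because (2) is monotone in the sets.

### 4.2 Hardness

**Theorem 4.2.** *There is $c_1>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate $\Lambda$ within $c_1\sqrt{\ln\Delta}$ on patterns with $|T_t|\le\Delta$. For every $\eta\in(0,\frac12)$, no polynomial-time algorithm approximates $\Lambda$ within $O((\ln K)^{1/2-\eta})$ unless NP has quasi-polynomial-time algorithms.*

*Proof.* See App. E. □

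The experiment of Lemma 3.5 can be simulated without knowing $A^\star$. Hardness therefore passes to every efficient certificate, even in the clean setting.

**Corollary 4.3.** *Let $B=2$, $\epsilon=0$ and $\gamma=\delta=\frac14$. Suppose that a polynomial-time algorithm computes certificates for all three-layer architectures, and that*
$$U(\mathcal S,w)\le\alpha\,\Lambda_\gamma(\mathcal S,w)+K^{O(1)}\mathcal E(\mathcal S,w).$$
*If $\alpha$ is constant, then NP ⊆ BPP. If $\alpha=O((\ln K)^{1/2-\eta})$, then NP has randomized quasi-polynomial-time algorithms.*

*Proof.* See App. E. □

**Remark 3 (Strongest attack).** Take $f(x)=x$ and $\epsilon=\frac12$, and represent type $t$ by the indicator vector of $T_t\cup\{y_t\}$. The wrong labels that an attack can force are exactly those in $T_t$. Hence $\Lambda(\mathcal P)$ is the largest confusional spectral norm over all attacks. This quantity is hard to approximate even for the identity classifier, whose worst-class robust error is trivial to compute.

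## 5 Conclusion

A margin bound cannot use the empirical confusional spectral norm with a constant below $\sqrt K$. The correct leading term is $\Lambda_\gamma$, and efficient computation costs a further factor $(\ln K)^{1/2\pm o(1)}$.

The leading term is optimal in the sense that every pattern has networks on which no certificate does better. We do not claim that the remainder is optimal. Our lower bound uses constructed networks with more parameters than samples. It does not apply to held-out validation, and it does not contradict the experimental gains reported for spectral regularization.

## A Related work

**Confusion matrix bounds.** Morvant et al. (2012) bound the spectral norm for Gibbs classifiers. Our counterexample concerns the passage to deterministic networks and does not affect their theorem. Jin et al. (2025b) and Zhu et al. (2026) reuse the margin matrix of Jin et al. (2025a) for smoothed and long-tailed classifiers, with remainders of the form in (1). We do not examine those variants. Our proof of Theorem 3.2 follows the perturbation method of Neyshabur et al. (2018) and its robust extension by Xiao et al. (2023).

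**Limits of generalization bounds.** Nagarajan and Kolter (2019) exhibit failures of uniform convergence. Gastpar et al. (2023) show that no function of the sample and the hypothesis estimates the error in overparameterized settings. Their comparison of a constant learner with a data-dependent one is the closest precedent for Lemma 3.5. In our construction the margin complexity term vanishes and every class-wise error generalizes, so the obstruction lies entirely in the choice among wrong labels.

**Approximation.** The contraction parameter in App. E and its behavior under products come from Dinur and Steurer (2014). Passing to tuples is in the spirit of fortification (Moshkovitz, 2014), and reductions from projection games to coverage problems are classical (Feige, 1998). Our addition is to sum over hash ranges of all dyadic sizes and to control that sum by Hardy's inequality. The second rounding in App. D uses exponential clocks (Buchbinder et al., 2013).

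## B Proof of Theorem 3.1

**Proof of Lemma 3.4.** For each input coordinate $\iota\ne0$, let $\omega_\iota=\phi(2x'_\iota-x'_0)$. A perturbation of norm at most $\frac14$ changes the argument by at most $\sqrt5/4<0.6$. So on the ball around $x(b,a)$, the three units indexed by $t$, $(t,p,a)$ and $q$ lie in $(0.4,1.6)$, and all other units vanish.

For $k=(t',p',a')$ and $q'\in[r]$, let $\tau(k,q')=s_{t'}(a'+\theta(t',p',q'))$. Define
$$g(x')[i]=\sum_k\Big[\phi(\omega_k)-\phi\Big(\omega_k-\sum_{q':\,\tau(k,q')=i}\omega_{q'}\Big)\Big].$$
Each summand equals the minimum of $\omega_k$ and the inner sum. On the ball, $g$ therefore has exactly one nonzero entry. That entry is at $s_t(a+\theta(b))$ and lies in $(0.4,1.6)$.

Put $\lambda=\gamma/(2h)$ and
$$f_{w_\theta}(x')=\sum_{t'\in[N]}\phi(\omega_{t'})\,\mathbf 1_{T^+_{t'}}+\lambda^3g(x').$$
We implement the two terms on disjoint hidden units, and multiply each of the three layers of $g$ by $\lambda$. The input has dimension $1+N+NMr+r$. The hidden layers have $N+NMr+r$ and $N+(K+1)NMr$ units. All these numbers are at most $h$, and we pad with zero units.

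The first term contributes at most $5N$, $N$ and $KN$ to the three squared Frobenius norms. The second contributes at most $(2\lambda h)^2\le1$ to each. Thus $\|W_l\|_2^2\le\|W_l\|_F^2\le6KN$, which gives the bound on $\Phi'$.

On the ball, labels outside $T_t^+$ have logit $0$. Labels inside have logit $\omega_t>0.4>\gamma$, and $s_t(a+\theta(b))$ receives an additional amount in $(0,\gamma)$. This gives the stated prediction and candidate set. If $T_t\ne\emptyset$, the margin matrix counts the example in the row of its prediction. If $T_t=\emptyset$, the margin exceeds $\gamma$ and the example is not counted. □

**Proof of Lemma 3.5.** Choose $a_t^\star$ with $s_t(a_t^\star)=i_t^\star$. For a block $b$ of type $t$, define
$$\theta^\star(b)=\begin{cases}\theta(b)&\text{if }b\text{ occurs in }\mathcal S,\\ a_t^\star-\xi(b)&\text{otherwise.}\end{cases}\tag{5}$$
The sampled blocks are drawn independently of $\xi$, and $\mathcal S$ reveals $\xi$ only on those blocks. Given $\mathcal S$, the remaining values of $\xi$ and all values of $\theta$ are independent and uniform. Hence $\theta^\star$ is uniform given $\mathcal S$, and
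$$(\mathcal S,w_{\theta^\star})\ \text{ and }\ (\mathcal S,w_\theta)\ \text{ have the same law.}\tag{6}$$

Under $\mathcal D_\xi$, the network $w_{\theta^\star}$ predicts $i_t^\star$ on every unsampled block of type $t$. The sampled fraction of the blocks of each type is at most $m/r^2\le m^{-1/3}$. Therefore, entrywise,
$$(1-m^{-1/3})A^\star\le C^{w_{\theta^\star}}_{\mathcal D_\xi'}\le A^\star+m^{-1/3}\mathbf 1\mathbf 1^\top.\tag{7}$$
The spectral norm is monotone on nonnegative matrices. Since $U$ is valid for all weights under each $\mathcal D_\xi$, we get $U(\mathcal S,w_{\theta^\star})\ge(1-m^{-1/3})\Lambda(\mathcal P)$ with probability at least $1-\delta$. By (6), the same holds for $w_\theta$. □

**Proof of Theorem 3.1.** Let $A^s$ be the resolution in which each nonempty type uses the law of $s_t$ at a uniform argument. Choose $M$ and the surjections, independently of $m$, so that $\|A^s-A\|_2\le\zeta/2$.

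For any fixed $\xi$ and uniform $\theta$, the following hold in probability as $m\to\infty$, at rates that do not depend on $\xi$.

1. The predictions on the $r^2$ blocks of each type are independent and identically distributed. Hence $C^{w_\theta}_{\mathcal D'_\xi}\to A^s$.
2. The sample is independent of $\theta$. Hence $C^{w_\theta}_{\mathcal S',\gamma}-C^{w_\theta}_{\mathcal D'_\xi}\to0$.
3. The empirical frequencies of the types converge. Hence $m_{\min}/m\to1/K$ and, by (2), $\Lambda_\gamma(\mathcal S,w_\theta)\to\Lambda(\mathcal P)$.
4. Every table has $\Phi'=O(m^{2/3}\ln m)$. Hence $\mathcal E\to0$ uniformly over tables.

Now let $\xi$ be uniform as well. By these facts and Lemma 3.5, all conclusions of (a) hold together with probability at least $1-\delta-o(1)$ over $(\xi,\theta,\mathcal S)$. Fixing a pair $(\xi,\theta)$ that attains at least this average proves (a).

For (b), take $\xi=0$ and let the learner return $w_{\theta^\star}$ from (5). Its margin matrix equals that of $w_\theta$, which tends to $A^s$. Its population matrix tends to $A^\star$ by (7), and its remainder tends to zero by item 4. □

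## C Proof of Theorem 3.2

Write $\bar B=B+\epsilon$. We use two published facts.

- If $\|x\|_2\le\bar B$ and $\|V_l\|_2\le\|W_l\|_2/n$ for all $l$, then $\|f_{w+V}(x)-f_w(x)\|_2\le e\bar B\big(\prod_l\|W_l\|_2\big)\sum_l\|V_l\|_2/\|W_l\|_2$ (Neyshabur et al., 2018, Lemma 2).
- A matrix with at most $h$ rows and columns and independent $\mathcal N(0,\sigma^2)$ entries has spectral norm above $\tau$ with probability at most $2he^{-\tau^2/(2h\sigma^2)}$ (Tropp, 2012).

**A scalar PAC-Bayes bound.** Condition on the sample labels, and assume $m_{\min}\ge1$. For nonnegative unit vectors $u,v$, put
$$L_{\mathcal D}(w,u,v)=\sum_jv_j\,\mathbb E\Big[\max_{i\in T^w_{\gamma/2}(x,j)}u_i\ \Big|\ y=j\Big],$$
and let $L_{\mathcal S}$ be its empirical version. An example of class $j$ contributes a term in $[0,v_j/m_j]$. The squared lengths of these intervals sum to at most $1/m_{\min}$. By Hoeffding's inequality, $X=\max(L_{\mathcal D}-L_{\mathcal S},0)$ satisfies $\mathbb P(X>s)\le e^{-2m_{\min}s^2}$, and so $\mathbb Ee^{m_{\min}X^2}\le2$.

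Let $\mathcal M$ be a $(Km_{\min})^{-1/2}$-net of the nonnegative unit vectors, of size at most $(3\sqrt{Km_{\min}})^K$. Put $\beta_0=(\gamma/(2\bar B))^{1/n}$ and $\sigma_k=2^{-k}\beta_0$. The prior $P$ draws the weights from $\sum_{k\ge1}2^{-k}\mathcal N(0,\sigma_k^2I)$ and draws $(u,v)$ uniformly from $\mathcal M^2$. Markov's inequality, change of measure and Jensen's inequality show that, with probability at least $1-\delta$, every posterior $Q$ satisfies
$$\mathbb E_QL_{\mathcal D}\le\mathbb E_QL_{\mathcal S}+\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(2/\delta)}{m_{\min}}}.\tag{8}$$

**Choice of posterior.** Fix $w$ and an attack. Write $C=C^w_{\mathcal D'}$ and $\beta^n=\prod_l\|W_l\|_2$.

If $\beta\le\beta_0$, all logits have magnitude at most $\gamma/2$, so every wrong label is a candidate. Then $C$ is dominated entrywise by a resolution of the sample pattern, and $\|C\|_2\le\Lambda_\gamma(\mathcal S,w)$.

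Otherwise, rescale the layers so that each has spectral norm $\beta$. This changes neither $f_w$ nor $\Phi'$. Set
$$\tau=\frac{\gamma}{4en\bar B\beta^{n-1}}\le\frac{\beta_0}{2en},\qquad\sigma_*=\frac{\tau}{\sqrt{2h\ln(4nh)}},$$
and choose $k\ge1$ with $\sigma_*/2<\sigma_k\le\sigma_*$. Let $V$ have law $\mathcal N(0,\sigma_k^2I)$ conditioned on $\max_l\|V_l\|_2\le\tau$. By the second fact, this event has probability at least $\frac12$. By the first, adding $V$ moves every logit by at most $\gamma/4$ on the ball of radius $\bar B$. Thus, on every example,
$$T^w_0\subseteq T^{w+V}_{\gamma/2}\subseteq T^w_\gamma.\tag{9}$$

Since $C\ge0$ and $\|C\|_2\le\|C\|_F\le\sqrt K$, some $u,v\in\mathcal M$ satisfy $u^\top Cv\ge\|C\|_2-2/\sqrt{m_{\min}}$. Every wrong prediction produced by an attack belongs to $T_0^w$. So (9) gives
$$u^\top Cv\le L_{\mathcal D}(w+V,u,v),\qquad L_{\mathcal S}(w+V,u,v)\le\Lambda_\gamma(\mathcal S,w).$$

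Let $Q$ be the law of $(w+V,u,v)$. The conditioning is symmetric, so $\mathbb EV=0$. Comparing $Q$ with the $k$th component of the prior then gives
$$\mathrm{KL}(Q\|P)\le\frac{\|w\|_2^2}{2\sigma_k^2}+\ln2+k\ln2+2\ln|\mathcal M| .$$
As $\|w\|_2\ge\beta>\beta_0$, we have $k\ln2=\ln(\beta_0/\sigma_k)\le\|w\|_2^2/\sigma_k^2$. The choice of $\sigma_k$ gives $\|w\|_2^2/\sigma_k^2=O(\Phi'(w)/\gamma^2)$. Substituting these estimates in (8) proves the theorem. □

## D Proof of Theorem 4.1

Taking $z_i=u_i^2$ shows that $\Lambda\le\bar\Lambda$. For the converse, let $z$ maximize (4). Suppose that a random vector $u\ge0$ satisfies $\mathbb E\max_{i\in T_t}u_i\ge a\sqrt{z(T_t)}$ for all $t$. Then (2) and Jensen's inequality give
$$a\,\bar\Lambda\le\Lambda\sqrt{\mathbb E\|u\|_2^2}.\tag{10}$$

**Dependence on $K$.** Let $a_k=\binom{2k}k4^{-k}$. This sequence decreases, $a_k^2\le1/(\pi k)$ for $k\ge1$, and $\sum_{k\ge0}a_kx^k=(1-x)^{-1/2}$ for $0\le x<1$.

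Draw labels $I_0,I_1,\dots$ independently from $z$. Set $u_i=a_k$ if label $i$ first appears at time $k$, and $u_i=0$ if it never appears. For $p=z(T)>0$,
$$\mathbb E\max_{i\in T}u_i=\sum_{k\ge0}a_k\,p(1-p)^k=\sqrt p .$$
Distinct labels first appear at distinct times. Hence $\|u\|_2^2$ is at most the Landau constant $\sum_{k<K}a_k^2\le1+(1+\ln K)/\pi$. Apply (10) with $a=1$.

**Dependence on $\Delta$.** Let $Z_i$ be independent standard exponentials, and set $u_i=\sqrt{z_i}\min(Z_i^{-1/2},\sqrt\Delta)$. The variable $\min_{i\in T}Z_i/z_i$ is exponential with rate $p$. Without truncation, the expected maximum over $T$ would therefore be $\sqrt{\pi p}$. Truncation costs at most
$$\sum_{i\in T}\sqrt{z_i}\int_{\sqrt\Delta}^\infty s^{-2}\,ds\le\sqrt p .$$
Also $\mathbb E\|u\|_2^2\le\int_0^\Delta\min(1,1/s)\,ds=1+\ln\Delta$. Apply (10) with $a=\sqrt\pi-1>1/1.3$.

**Sharpness.** Put $d=K-1$, and give empty sets to all classes except the last. For the last class, draw $p$ with density $p^{-3/2}/R$ on $[\ln d/d,1]$, where $R$ normalizes. Include each of the other $d$ labels in $T$ independently with probability $p$. Finite lists of types approximate this law arbitrarily well.

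If $u_0\ge u_1\ge\dots$ are the sorted entries of $u$ on these labels, then
$$R\,\mathbb E\max_{i\in T}u_i\le\sum_ku_k\int_0^1p^{-1/2}(1-p)^k\,dp\le2u_0+\sum_{k\ge1}u_k\sqrt{\pi/k}.$$
So $R\Lambda\le\sqrt{4+\pi(1+\ln d)}$. For $z$ uniform on the $d$ labels, the inequality $\sqrt y\ge1+\frac{y-1}2-\frac{(y-1)^2}2$ gives $\mathbb E[\sqrt{z(T)}\mid p]\ge\sqrt p\,(1-\frac1{2dp})$. Integrating over $p$ yields $R\bar\Lambda\ge(1-o(1))\ln d$. □

## E Proofs of Theorem 4.2 and Corollary 4.3

A *projection game* is a biregular bipartite multigraph on $(V,V')$ with alphabets $\Sigma$ and $\Gamma$. Each edge $e=(a,b)$ carries a map $\pi_e:\Sigma\to\Gamma$. An assignment satisfies $e$ if $\pi_e$ sends the symbol of $a$ to the symbol of $b$. The value of the game is the largest fraction of satisfied edges. For suitable constant alphabets, it is NP-hard to distinguish value $1$ from value at most $\frac14$ (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). We call these the *yes* and *no* cases.

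For $g:V\times\Sigma\to\mathbb R_{\ge0}$, define
$$(Gg)(b,\tau)=\mathbb E_{e=(a,b)\mid b}\sum_{\sigma:\,\pi_e(\sigma)=\tau}g(a,\sigma),\qquad(Jg)(a)=\sum_\sigma g(a,\sigma).$$
In this appendix, norms are $L^2$ norms that average over vertices and sum over symbols. Call the game *$\rho$-contracting* if $\|Gg\|^2\le\rho\|Jg\|^2$ for all $g\ge0$. By Jensen's inequality and regularity, every game satisfies
$$\|Gg\|^2\le\mathbb E_b\Big(\sum_\tau(Gg)(b,\tau)\Big)^2\le\|Jg\|^2 .\tag{11}$$

**Step 1: a contracting game.** Form a game $G_1$ with left vertices $V^4$ and left alphabet $\Sigma^4$. For each $i\le4$ and each original edge $e=(a_i,b)$, join $(a_1,\dots,a_4)$ to $b$ with the map $\vec\sigma\mapsto\pi_e(\sigma_i)$. This preserves biregularity and value $1$.

We claim that $G_1$ is $\frac12$-contracting in the no case. Given $g\ge0$ on $V^4\times\Sigma^4$, put $F=Jg$, $\mu=\mathbb EF$ and
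$$\bar g(a,\sigma)=\frac14\sum_{i=1}^4\mathbb E\Big[\sum_{\vec\sigma:\,\sigma_i=\sigma}g(\vec a,\vec\sigma)\ \Big|\ a_i=a\Big].$$
Then $G_1g=G\bar g$. The four functions $\mathbb E[F\mid a_i]-\mu$ are projections of $F-\mu$ onto mutually orthogonal subspaces. Hence
$$\|J\bar g-\mu\|^2\le\tfrac14\sum_i\operatorname{Var}\big(\mathbb E[F\mid a_i]\big)\le\tfrac14\operatorname{Var}F .$$
Write $\bar g(a,\sigma)=(J\bar g)(a)\,p(a,\sigma)$, where each $p(a,\cdot)$ is a probability vector. The quantity $\|Gp\|^2$ is the expected fraction of edges satisfied by the randomized assignments $p$ and $Gp$, so it is at most $\frac14$. From $\bar g\le\mu p+|J\bar g-\mu|\,p$ and (11), we obtain
$$\|G_1g\|\le\tfrac12\mu+\tfrac12\sqrt{\operatorname{Var}F}\le\|F\|/\sqrt2,$$
which proves the claim.

Now take the $k$-fold product game, whose operator is $G_1^{\otimes k}$. It has value $1$ in the yes case, and it is $2^{-k}$-contracting in the no case. To see the latter, replace the factors $G_1$ by $J$ one at a time. The other factors preserve nonnegativity, so the claim applies to each slice and contributes a factor $\frac12$ per replacement. From here on, $G,V,V',\Sigma,\Gamma$ refer to this product game.

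**Step 2: the pattern.** Embed $\Gamma$ in a field $\mathbb F$ of size $2^{k'}$, where $k\le k'=O(k)$. For $\lambda\in\mathbb F$ and $\ell\in[k]$, let $\psi_{\lambda,\ell}(\tau)$ consist of the first $\ell$ bits of $\lambda\tau$ in a fixed basis over $\mathbb F_2$. For uniform $\lambda$, two distinct symbols collide with probability $2^{-\ell}$.

There are two kinds of classes.

- Each pair $(a,\sigma)\in V\times\Sigma$ is a class with a single type, whose set is empty.
- Each tuple $(\ell,b,\lambda,s)$ with $b\in V'$ and $s\in\{0,1\}^\ell$ is a class with one type for each edge $e=(a,b)$ at $b$. The set of that type is $\{(a,\sigma):\psi_{\lambda,\ell}(\pi_e(\sigma))=s\}$.

For $u\ge0$ on $V\times\Sigma$, put
$$F_\ell(u)^2=\mathbb E_{b,\lambda}\sum_s\Big(\mathbb E_{e=(a,b)\mid b}\ \max_{\sigma:\,\psi_{\lambda,\ell}(\pi_e(\sigma))=s}u(a,\sigma)\Big)^2 .$$
By (2),
$$\frac{|V|}{|V'||\mathbb F|}\,\Lambda^2=\max_{u\ge0,\ \|u\|=1}\ \sum_{\ell=1}^kF_\ell(u)^2.\tag{12}$$

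**Step 3: the gap.** In the yes case, let $u$ be the indicator of a satisfying assignment. Then $\|u\|=1$ and $F_\ell(u)=1$ for every $\ell$. So (12) is at least $k$.

In the no case, fix $u\ge0$. Let $H_i(a)$ be the sum of the $i$ largest entries of $u(a,\cdot)$, padding with zeros. For $q=2^\ell$, split $u=u'+u''$, where $u'$ keeps the $q$ largest entries at each vertex. Thus $Ju'=H_q$.

For $u'$, bound each maximum by a sum and average over $\lambda$. Contraction and (11) give
$$F_\ell(u')^2\le\|Gu'\|^2+\frac1q\,\mathbb E_b\Big(\sum_\tau(Gu')(b,\tau)\Big)^2\le\Big(2^{-k}+\frac1q\Big)\|H_q\|^2\le\frac2q\|H_q\|^2 .$$
Every entry of $u''(a,\cdot)$ is at most $H_q(a)/q$, and $s$ takes $q$ values. Hence $F_\ell(u'')^2\le\|H_q\|^2/q$. Since $F_\ell$ is subadditive,
$$F_\ell(u)^2\le(1+\sqrt2)^2\|H_q\|^2/q\le6\|H_q\|^2/q .$$

The sums $H_i(a)$ are nondecreasing in $i$, and $\sum_{i=q}^{2q-1}i^{-2}\ge1/(2q)$. Hardy's inequality therefore gives, for every $a$,
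$$\sum_\ell\frac{H_{2^\ell}(a)^2}{2^\ell}\le2\sum_{i\ge1}\Big(\frac{H_i(a)}i\Big)^2\le8\sum_\sigma u(a,\sigma)^2 .$$
So (12) is at most $48$. The gap in $\Lambda$ between the two cases is at least $\sqrt{k/48}$.

**Step 4: parameters.** If the original game has size $L$, the pattern can be built in time $L^{O(k)}$, and its sets have size at most $|\Sigma|=2^{O(k)}$. Taking $k$ to be a small constant multiple of $\ln\Delta$ proves the first assertion.

For the second, take $k=\lceil(\ln L)^{1/\eta}\rceil$. The reduction then runs in quasi-polynomial time, and $\ln K=O(k^{1+\eta})$. Hence $(\ln K)^{1/2-\eta}=o(\sqrt k)$. □

**Proof of Corollary 4.3.** Take a pattern with $N\ge K$ types, not all of them empty. Then $\Lambda(\mathcal P)\ge1/N$. Choose $M=K$, arbitrary surjections $s_t$, and $m=N^{c_2}$ for a large constant $c_2$. Generate $(\mathcal S,w_\theta)$ as in Lemma 3.5. This takes randomized polynomial time, and the weights are rationals of polynomial size.

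Each type has probability at least $1/(KN)$. By Chernoff's bound, with probability at least $\frac{11}{12}$ we have $m_{\min}\ge m/(2K)$, and every within-class type frequency is at most twice its population value. On this event,
$$\Lambda_\gamma(\mathcal S,w_\theta)\le2\Lambda(\mathcal P),\qquad\mathcal E^2\le N^{O(1)}m^{-1/3}\ln m .$$
For $c_2$ large enough, the term $K^{O(1)}\mathcal E$ is at most $1/N$. Together with Lemma 3.5, this gives, with probability at least $\frac23$,
$$\tfrac12\Lambda(\mathcal P)\le U(\mathcal S,w_\theta)\le(2\alpha+1)\Lambda(\mathcal P).$$
So $U$ yields a randomized polynomial-time approximation of $\Lambda$ within $4\alpha+2$. Applying it to the gap instances above proves both conclusions. □
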